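# Fresh and Stale Square Roots in MBAG-EMA: Two Different Preconditioners under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Block adaptive optimizers keep a moving average of gradient outer products for each group of $\tau$ parameters. They recompute its inverse square root either at every step or periodically. Both versions are usually read as approximations of $\Sigma^{-1/2}$, where $\Sigma$ is the gradient noise covariance. We determine the preconditioner that they apply on average, assuming Gaussian noise with fixed covariance, exact roots, no persistent damping, and a decay coefficient $\alpha\in[1/2,1)$. For every $\Sigma\succ0$ we find it up to factors polynomial in $\tau$ and $1/(1-\alpha)$. When $\tau(1-\alpha)$ is bounded, we find it up to relative error $O(\sqrt{1-\alpha})$. If consecutive eigenvalues of $\Sigma$ have ratio at least $\alpha$, then, up to the polynomial factors, a fresh root acts as a multiple of $I$ and a stale root as a multiple of $\Sigma^{-1}$. In the small-step limit, for fixed $\alpha$, this gives quadratic problems whose relaxation time at a given loss level is exponential in $\tau$ when the root is refreshed at every step, and polynomial when it is refreshed at every second step.**

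***Index Terms*—Adaptive gradient methods, block-diagonal preconditioning, stale preconditioner, exponential moving average, random matrices**

## I. Introduction

Adaptive gradient methods multiply a stochastic gradient $g_t$ by the inverse square root of a matrix of past gradient statistics. A common choice of this matrix is

$$G_t=\alpha G_{t-1}+(1-\alpha)g_tg_t^\top . \tag{1}$$

The MBAG-EMA algorithm of Lee [1, Algorithm 2] makes this affordable in two ways. It keeps (1) separately for groups of $\tau$ parameters, and it recomputes the root only every $T_{\rm sqrt}$ steps. We call a step *fresh* if its root includes the current gradient, and *stale* otherwise.

In this design, $\tau$ can be chosen to fit the available memory. However, each step adds only a rank-one term to a block, and the average remembers about $1/(1-\alpha)$ steps. A block can therefore have more directions than the average has recent gradients. *What does the algorithm precondition with in that case, and does the refresh interval change the answer?*

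We answer these questions for Gaussian noise and exact, undamped roots. Staleness turns out to change the *exponent* of the preconditioner. If $\Sigma$ has eigenvalues $\rho,\rho^2,\dots,\rho^\tau$ with $0<\rho<1$, then, up to a scalar and polynomial factors,

$$\text{fresh: }\ \Sigma^{-(1-\gamma)/2},\qquad \text{stale: }\ \Sigma^{-(1+\gamma)/2},\qquad \gamma=\min\Big\{1,\frac{\ln\alpha}{\ln\rho}\Big\}. \tag{2}$$

A short memory thus moves the fresh method toward plain SGD and the stale method toward a full inverse. Under the assumptions above, we contribute the following.

- We determine every eigenvalue of both effective preconditioners up to polynomial factors, for all $\Sigma\succ0$, all $\tau$ and all $\alpha\in[1/2,1)$ (Theorem 1).
- For bounded $\tau(1-\alpha)$, we give a formula that is exact as $\alpha\to1$, uniformly in $\Sigma$. It places the transition where the block size is comparable to the averaging window (Theorem 2).
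- We show that these matrices govern the iterates near a minimizer as the step size tends to zero (Theorem 3). In this limit, a stale root can be exponentially faster than both a fresh root and the exact matrix $\Sigma^{-1/2}$ (Corollary 2).

## II. Related Work

The closest analysis is that of Staib et al. [2]. They treat RMSProp, including its full-matrix form, as SGD with an estimated preconditioner, and show that a suitably long average estimates the ideal one well. Malladi et al. [3] derive diffusion limits for diagonal RMSProp and Adam in which $\alpha\to1$ with the step size. In contrast, we keep $\alpha$ fixed and identify the preconditioner even when the estimate is inconsistent.

The dependence between a gradient and its own scaling is known to bias diagonal methods [4], and AdaShift [5] delays the statistics to remove it. Nayak et al. [6] correct this bias and the bias of inversion by splitting the batch and estimating variances. Eschenhagen et al. [7] relate learning-rate grafting in Shampoo to stale and mis-scaled eigenvalues. These works treat the biases as errors to be corrected. We have not found the exponents (2), or the resulting separation, in earlier work.

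The limiting spectrum of an exponentially weighted covariance matrix was computed by Pafka et al. [8], and resolvent limits for general weights are also known [9]. The fixed-point equation and the leave-one-out method behind Theorem 2 come from that literature. We add a relative error bound that is uniform in $\Sigma$, and the comparison of the two roots. Theorem 1 does not follow from these limits, since it allows fixed $\alpha$ and exponentially ill-conditioned $\Sigma$. Its proof borrows the splitting of a Gaussian matrix into leading and trailing columns from [10]. Theorem 3 uses standard averaging techniques [11].

## III. Preliminaries

### A. Notations

We consider one group of $\tau$ parameters. Throughout, $\alpha\in[1/2,1)$, $h=1-\alpha$, $h'=h/\alpha$ and $S=T_{\rm sqrt}$. We write $a\lesssim b$ if $a\le C(\tau+1/h)^Cb$ for an absolute constant $C$, and $a\approx b$ if $a\lesssim b\lesssim a$. These factors never depend on $\Sigma$ or $S$. Matrix norms are spectral norms, and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$.

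### B. Algorithm and Noise Model

MBAG-EMA starts from $G_0=\lambda I\succ0$ and $v_0=0$. It applies (1) and then sets

$$u_t=G_{\bar t}^{-1/2}g_t,\qquad v_t=\beta v_{t-1}+u_t,\qquad \theta_t=\theta_{t-1}-(1-\beta)\eta\, v_t, \tag{3}$$

where $\bar t=S\lfloor t/S\rfloor$ and $0\le\beta<1$. The factor $1-\beta$ only normalizes the step size. We take the root to be exact, whereas [1] approximates it by Newton–Schulz iterations.

The gradient noise is i.i.d. $\mathcal N(0,\Sigma)$. The algorithm commutes with rotations of the group, so we may assume

$$\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_\tau),\qquad \sigma_1\ge\dots\ge\sigma_\tau>0.$$

Let $z,z_0,z_1,\dots$ be independent standard Gaussian vectors, and put

$$w_k=h\alpha^k,\qquad W=\sum_{k\ge0}w_kz_kz_k^\top,\qquad G=\Sigma^{1/2}W\Sigma^{1/2},\qquad \xi=\Sigma^{1/2}z .$$

Then $G$ has the stationary law of (1) under pure noise. The stale and fresh updates are

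$$u^{\rm s}=G^{-1/2}\xi,\qquad u^{\rm f}=(\alpha G+h\xi\xi^\top)^{-1/2}\xi .$$

For either update, define the *effective preconditioner* and the update covariance by

$$D=\mathbb E[u\xi^\top]\Sigma^{-1},\qquad C=\mathbb E[uu^\top].$$

Section V shows that $D$ is the linear response of the mean update to a small true gradient. By symmetry under sign changes of the coordinates, both matrices are diagonal. Their entries $d_j$ and $c_j$ satisfy, by Cauchy–Schwarz,

$$\sigma_jd_j^2\le c_j. \tag{4}$$

## IV. The Effective Preconditioner

**Theorem 1.** *For every $\alpha\in[1/2,1)$, every $\Sigma\succ0$ and every $j\le\tau$,*

$$d_j^{\rm f}\approx\max_{i\le j}\sqrt{\frac{\alpha^i}{\sigma_i}},\qquad d_j^{\rm s}\approx\frac1{\sigma_j}\max_{i\ge j}\sqrt{\frac{\sigma_i}{\alpha^i}},\qquad c_j^{\rm s}\approx\sigma_j(d_j^{\rm s})^2 .$$

The last relation says that a stale update is at most polynomially noisier than the update $D^{\rm s}\xi$ of a deterministic preconditioner.

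### A. Representing the Two Roots

For $s>0$ let

$$B=B(s)=\Sigma^{1/2}(G+sI)^{-1}\Sigma^{1/2}=(W+s\Sigma^{-1})^{-1},\qquad M=\mathbb E_z\frac{Bzz^\top}{1+h'z^\top Bz}.$$

Every positive definite $X$ satisfies $X^{-1/2}=\frac1\pi\int_0^\infty(X+sI)^{-1}s^{-1/2}ds$. Apply this to $G$ and to $G+h'\xi\xi^\top$, using the Sherman–Morrison formula for the latter. This gives

$$d_j^{\rm s}=\frac1{\pi\sigma_j}\int_0^\infty\mathbb EB_{jj}\,\frac{ds}{\sqrt s},\qquad d_j^{\rm f}=\frac1{\pi\sqrt\alpha\,\sigma_j}\int_0^\infty\mathbb EM_{jj}\,\frac{ds}{\sqrt s}. \tag{5}$$

Lemma 1(a) below and the bound $B\preceq\Sigma/s$ justify exchanging the integral and the expectation.

In an eigenbasis of $B$, with eigenvalues $b_l$, the matrix $M$ is diagonal with entries $b_l\,\mathbb E_z[z_{(l)}^2/(1+h'z^\top Bz)]$. Here $z_{(l)}$ is the $l$th coordinate of $z$ in that basis. Consequently,

$$\frac{B}{1+3h'\operatorname{tr}B}\preceq M\preceq B\;\mathbb E_z\frac1{1+h'z^\top Bz},\qquad M\preceq\frac I{h'}. \tag{6}$$

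The first inequality is Jensen's inequality under the Gaussian law reweighted by $z_{(l)}^2$. The second holds because an increasing and a decreasing function of $z_{(l)}^2$ are negatively correlated. The third uses $b_lz_{(l)}^2\le z^\top Bz$.

### B. Bounding the Resolvent

Put $\ell_i=\alpha^i\sigma_i$ for $1\le i\le\tau$, with $\ell_0=\infty$ and $\ell_{\tau+1}=0$. This sequence is decreasing.

**Lemma 1.** *Let $0\le i\le\tau$ and $s>0$.*

*(a) If $s\ge\ell_{i+1}$, then $\|B\|_{L^2}\lesssim\alpha^{-i}$.*

*(b) If $1\le j\le i$, then $\big(\mathbb E\sqrt{B_{jj}}\big)^2\ge\dfrac1{2i(\alpha^{i-1}+s/\sigma_i)}$.*

*(c) If $s\le\ell_i$, then $\mathbb E(1+h'z^\top Bz)^{-1}\lesssim\alpha^i$.*

*Proof.* Write $Q(y)=y^\top(W+s\Sigma^{-1})y$. For all vectors $a$ and $y\ne0$,

$$\|B\|=\max_{y\neq0}\frac{\|y\|^2}{Q(y)},\qquad a^\top Ba\ge\frac{(a^\top y)^2}{Q(y)}. \tag{7}$$

(a) For $i=0$ we have $\|B\|\le\sigma_1/s\le2$. For $i\ge1$, split $y=(y',y'')$ after coordinate $i$. Let $Z=(Z',Z'')$ have rows $z_0^\top,\dots,z_{i+3}^\top$, split in the same way. Since $s/\sigma_l\ge\alpha^{i+1}$ for $l>i$,

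$$\|y''\|^2\le\alpha^{-i-1}Q(y),\qquad \|Zy\|^2\le h^{-1}\alpha^{-i-3}Q(y).$$

Also $\|y'\|\le\|Z'^{+}\|\big(\|Zy\|+\|Z''\|\|y''\|\big)$, where $Z'^{+}$ is the pseudoinverse. Hence

$$\|B\|\lesssim\alpha^{-i}(1+\|Z'^{+}\|^2)(1+\|Z''\|^2).$$

The two random factors are independent. We have $\|Z'^{+}\|^2\le\operatorname{tr}(Z'^\top Z')^{-1}$. Each diagonal entry of this inverse has the law $1/\chi_5^2$, whose second moment is $1/3$. The second factor has polynomially bounded second moment as well, which proves (a).

(b) Let $y$ be a unit vector supported on the first $i$ coordinates and orthogonal to $z_0,\dots,z_{i-2}$. Up to sign, it is uniform on the unit sphere of $\mathbb R^i$. Thus $(\mathbb E|y_j|)^2\ge2/(\pi i)\ge1/(2i)$. The other vectors $z_k$ are independent of $y$, so

$$\mathbb E[Q(y)\mid y]\le\alpha^{i-1}+s/\sigma_i .$$

Now use $\sqrt{B_{jj}}\ge|y_j|\,Q(y)^{-1/2}$ and the conditional Jensen inequality.

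(c) The claim is trivial for $i\le2$. For $i\ge3$, consider the vectors supported on the first $i$ coordinates and orthogonal to $z_0,\dots,z_{i-4}$. They form a three-dimensional space. Let $y$ be the normalized projection of $z$ onto it, so that $(y^\top z)^2\sim\chi_3^2$.

Given $z,z_0,\dots,z_{i-4}$, the mean of $Q(y)$ is at most $\alpha^{i-3}+s/\sigma_i\le9\alpha^i$. Since $\mathbb E(1/\chi^2_3)=1$, inequality (7) yields $\mathbb E(z^\top Bz)^{-1}\le9\alpha^i$. ∎

### C. Proving Theorem 1

*Stale lower bound.* For $i\ge j$, Lemma 1(b) and (5) give

$$d_j^{\rm s}\ge\frac{\sigma_i}{2\pi i\sigma_j}\int_0^\infty\frac{s^{-1/2}\,ds}{\alpha^{i-1}\sigma_i+s}\gtrsim\frac1{\sigma_j}\sqrt{\frac{\sigma_i}{\alpha^i}}.$$

*Stale upper bound.* We have $\sqrt{c_j^{\rm s}}=\|\Sigma^{1/2}G^{-1/2}e_j\|_{L^2}$. Split the integral for $G^{-1/2}$ at the points $\ell_i$ with $i\ge j$, and use Minkowski's inequality.

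Since $\Sigma^{1/2}(G+sI)^{-1}e_j=Be_j/\sqrt{\sigma_j}$, Lemma 1(a) shows that the interval $(\ell_{i+1},\ell_i]$ contributes

$$\lesssim\alpha^{-i}\sqrt{\ell_i/\sigma_j}=\sqrt{\sigma_i/(\alpha^i\sigma_j)}.$$

The remaining part is $T=\int_{\ell_j}^\infty(G+sI)^{-1}s^{-1/2}ds$. On this range $s\ge(\ell_j+s)/2$, so $T\preceq2\pi(G+\ell_jI)^{-1/2}$. Both sides are functions of $G$, and therefore

$$\|\Sigma^{1/2}Te_j\|\le2\pi\|B(\ell_j)\|^{1/2}.$$

The $L^2$ norm of the right side is $\lesssim\alpha^{-j/2}$, which matches the term $i=j$. Thus

$$\sqrt{c_j^{\rm s}}\lesssim\sigma_j^{-1/2}\max_{i\ge j}\sqrt{\sigma_i/\alpha^i}.$$

Together with (4) and the lower bound, this proves both stale claims.

*Fresh lower bound.* Let $i\le j$ and $s\in[\ell_i,2\ell_i]$. Use (6) and Cauchy–Schwarz, followed by Lemma 1(b) with index $j$ and Lemma 1(a) with index $i$:

$$\mathbb EM_{jj}\ge\frac{\big(\mathbb E\sqrt{B_{jj}}\big)^2}{\mathbb E(1+3h'\operatorname{tr}B)}\gtrsim\frac{\sigma_j}{\ell_i}\,\alpha^i .$$

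Integrating over this interval in (5) gives $d_j^{\rm f}\gtrsim\alpha^i/\sqrt{\ell_i}=\sqrt{\alpha^i/\sigma_i}$.

*Fresh upper bound.* On $(0,\ell_j]$ use $M_{jj}\le1/h'$. The contribution to (5) is $\lesssim\sqrt{\ell_j}/\sigma_j=\sqrt{\alpha^j/\sigma_j}$.

On $(\ell_i,\ell_{i-1}]$ with $i\le j$, combine $B_{jj}\le\sigma_j/s$ with (6) and Lemma 1(c). This gives $\mathbb EM_{jj}\lesssim\alpha^i\sigma_j/s$, so the interval contributes $\lesssim\sqrt{\alpha^i/\sigma_i}$. Summing over the intervals completes the proof. ∎

### D. Locating the Transition

Polynomial factors hide what happens when the block size is comparable to the window. The next result treats that range. Let $r=h\tau$, and for $\nu>0$ define

$$\phi(\nu)=h\sum_{l=1}^\tau\frac{\sigma_l}{\sigma_l+\nu},\qquad J(\nu)=1-\nu\phi'(\nu)\Big(\frac1{1-e^{-\phi}}-\frac1\phi\Big),\qquad \omega(\nu)=J\sqrt{\frac{1-e^{-\phi}}\phi}.$$

Then $0<\phi<r$ and $(1+r)^{-1/2}\le\omega\le1+r/4$.

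**Theorem 2.** *Fix $r_0>0$ and suppose $h\tau\le r_0$. For every $\Sigma\succ0$ and every $j$,*

$$d_j=\frac{1+O(\sqrt h)}\pi\int_0^\infty\frac{e^{\pm\phi(\nu)/2}\,\omega(\nu)}{(\sigma_j+\nu)\sqrt\nu}\,d\nu, \tag{8}$$

*with the sign $+$ for the stale update and $-$ for the fresh update. The implied constant depends only on $r_0$.*

*Proof.* All constants below depend only on $r_0$. Fix $s$, and put $a_j=s/\sigma_j$ and $N_j=1/(1+a_j)$. Let $W_k$ and $B_k$ denote $W$ and $B$ with the term of index $k$ removed.

*Step 1: moments.* For a standard Gaussian $n\times\tau$ matrix $Z$ with $n\ge\tau+4$, and for $t\ge1$,

$$\Pr\Big(\|Z^+\|\ge\frac{e\sqrt n}{n-\tau+1}\,t\Big)\le t^{-(n-\tau)}$$

by [10, Proposition 10.4]. Take $n=\lceil(2r_0+5)/h\rceil\ge2\tau+10$. The first $n$ terms of $W_k$ have weights at least $h\alpha^n=\Omega(1/n)$. Hence $\mathbb E\|W_k^{-1}\|^4=O(1)$.

Splitting $W$ into consecutive runs of $n$ terms, whose weights decay geometrically, gives $\mathbb E\|W\|^4=O(1)$. The identity $(1+a_j)Be_j=e_j+B(I-W)e_j$, and its analogue for $B_k$, now give

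$$\|Be_j\|_{L^2}+\|B_ke_j\|_{L^2}=O(N_j). \tag{9}$$

*Step 2: concentration.* Put $q_k=hz_k^\top B_kz_k$ and $\bar q=h\,\mathbb E\operatorname{tr}B=O(1)$. By Sherman–Morrison,

$$Bz_k=\frac{B_kz_k}{1+\alpha^kq_k},\qquad 0\preceq B_k-B\preceq w_kB_kz_kz_k^\top B_k .$$

It follows that $\mathbb E(B_k-B)_{jj}=O(hN_j^2)$ and $\|\operatorname{tr}(B_k-B)\|_{L^2}=O(\alpha^k)$.

The Efron–Stein inequality gives $\operatorname{Var}(h\operatorname{tr}B)=O(h^2\sum_k\alpha^{2k})=O(h)$. Given $B_k$, the variance of $q_k$ is $2h^2\operatorname{tr}B_k^2$, whose mean is $O(h)$. Therefore

$$\|q_k-\bar q\|_{L^2}=O(\sqrt h),\qquad\text{and likewise}\qquad\|h'z^\top Bz-\bar q\|_{L^2}=O(\sqrt h). \tag{10}$$

*Step 3: the fixed point.* Take the expectation of entry $(j,j)$ in $B(W+s\Sigma^{-1})=I$. By (9), (10) and Cauchy–Schwarz,

$$1=a_j\mathbb EB_{jj}+\sum_kw_k\,\mathbb E\frac{(B_kz_k)_j(z_k)_j}{1+\alpha^kq_k}=\Big(a_j+\sum_k\frac{w_k}{1+\alpha^k\bar q}\Big)\mathbb EB_{jj}+O(\sqrt h).$$

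Since $w_k=\alpha^k-\alpha^{k+1}$, the last sum is a Riemann sum of mesh $h$. It equals $\psi(\bar q)+O(h)$, where

$$\psi(q)=\int_0^1\frac{dx}{1+xq}=\frac{\ln(1+q)}q .$$

Thus $\mathbb EB_{jj}=(1+O(\sqrt h))/(a_j+\psi(\bar q))$. Multiply by $h\psi(\bar q)$ and sum over $j$. This gives $\Phi(\bar q)=O(\sqrt h)$, where

$$\Phi(q)=\ln(1+q)-h\sum_j\frac{\psi(q)}{a_j+\psi(q)}.$$

Because $\psi$ decreases, $\Phi'(q)\ge1/(1+q)$. Also $\Phi(0)<0<\Phi(e^r-1)$. So $\Phi$ has a unique zero $q$, and $\bar q=q+O(\sqrt h)$. With $b=\psi(q)$, and using (9) and (10) once more,

$$\mathbb EB_{jj}=\frac{1+O(\sqrt h)}{a_j+b},\qquad \mathbb EM_{jj}=\frac{1+O(\sqrt h)}{(1+q)(a_j+b)}. \tag{11}$$

These estimates are uniform in $s$.

*Step 4: change of variables.* Put $\nu=s/b$. The equation $\Phi(q)=0$ says that $1+q=e^{\phi(\nu)}$. Hence $b=\phi/(e^\phi-1)$. The map $\nu\mapsto s=\nu b$ is an increasing bijection of $(0,\infty)$, with $d\ln s/d\ln\nu=J$. Therefore

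$$\frac{ds}{\sigma_j(a_j+b)\sqrt s}=\frac{J\,b^{-1/2}\,d\nu}{(\sigma_j+\nu)\sqrt\nu}=\frac{e^{\phi/2}\,\omega\,d\nu}{(\sigma_j+\nu)\sqrt\nu}.$$

Substituting (11) into (5) proves (8). The fresh update carries the extra factor $1/(1+q)=e^{-\phi}$. ∎

Formula (8) expresses $d_j\sqrt{\sigma_j}$ as an average of $e^{\pm\phi/2}\omega$. For bounded $r$ and small $h$, both preconditioners are therefore within constant factors of $\Sigma^{-1/2}$.

These factors must grow exponentially with $r$. For $\tau\ge2$, let $\sigma_1\to\infty$ and $\sigma_\tau\to0$ with the other eigenvalues fixed. By dominated convergence, up to relative error $O(\sqrt h)$,

$$d_1\sqrt{\sigma_1}\to1,\qquad d_\tau\sqrt{\sigma_\tau}\to e^{\pm r/2}\sqrt{(1-e^{-r})/r}.$$

## V. Convergence Analysis

We now connect $D$ and $C$ to the iterates on an objective $f$, under the following assumptions.

- A1 **Smoothness.** The gradient $\nabla f$ is $L$-Lipschitz.
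- A2 **Local curvature.** The origin is a minimizer, and $\nabla f$ has derivative $H$ there.
- A3 **Gaussian noise.** We have $g_t=\nabla f(\theta_{t-1})+\xi_t$, with $\xi_t$ i.i.d. $\mathcal N(0,\Sigma)$ and $\Sigma\succ0$.

One step in every $S$ is fresh, so we put

$$D_S=\frac{D^{\rm f}+(S-1)D^{\rm s}}S,\qquad C_S=\frac{C^{\rm f}+(S-1)C^{\rm s}}S .$$

**Theorem 3.** *Assume A1–A3, fix $\tau,\alpha,\beta,\lambda,S$, and let $\theta_0=\sqrt\eta\,x_0$. As $\eta\to0$, the process $t\mapsto\theta_{\lfloor t/\eta\rfloor}/\sqrt\eta$ converges in law, on every bounded time interval, to the solution of*

$$dx=-D_SHx\,dt+C_S^{1/2}\,d\mathcal B,\qquad x(0)=x_0,$$

*where $\mathcal B$ is a standard Brownian motion.*

*Proof.* Put $\varepsilon=\sqrt\eta$, $x_t=\theta_t/\varepsilon$ and $F(x)=\nabla f(\varepsilon x)/\varepsilon$. The field $F$ is $L$-Lipschitz and tends to $Hx$ locally uniformly.

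We compose $F$ with the projection onto a large ball. This changes nothing before the process leaves the ball. Since the limiting process does not explode, it suffices to treat this bounded field.

Write $F_t=F(x_{t-1})$, so that $g_t=\varepsilon F_t+\xi_t$. Consider $T=O(\varepsilon^{-2})$ steps. Constants in this proof may depend on all fixed parameters.

*Moments.* Let $n=\tau+16$. For $t\le n$ we have $G_t\succeq\alpha^n\lambda I$. For $t>n$, the matrix $G_t$ dominates $h\alpha^n$ times the sum of the last $n$ outer products.

The conditional means of these $n$ gradients are bounded. Their joint law given the earlier past therefore has a density with bounded second moment relative to $\mathcal N(0,\Sigma)^{\otimes n}$. Cauchy–Schwarz and $\mathbb E(\chi^2_{17})^{-8}<\infty$ give $\sup_t\mathbb E\|G_t^{-1}\|^4=O(1)$. Thus $u_t$ and $v_t$ have bounded fourth moments.

*Conditional means.* We claim that

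$$\mathbb E[u_t\mid\text{past}]=\varepsilon P_tF_t+O(\varepsilon^2). \tag{12}$$

At a stale step this holds exactly with $P_t=G_{\bar t}^{-1/2}$. At a fresh step, the function $U(g)=(\alpha G_{t-1}+hgg^\top)^{-1/2}g$ is odd and bounded by $h^{-1/2}$. Expanding the Gaussian density in its mean gives (12) with $P_t=\mathbb E_\xi[U(\xi)\xi^\top]\Sigma^{-1}$.

*Comparison with pure noise.* Extend $\xi_t$ to all integer times. Let $G_t^0,u_t^0,P_t^0$ be the corresponding quantities for the gradients $\xi_t$ and an infinite past. Then

$$\mathbb E\|G_t-G_t^0\|=O(\alpha^t+\varepsilon).$$

By continuity and the moment bounds, the averages over $t\le T$ of $\mathbb E\|u_t-u_t^0\|^2$ and $\mathbb E\|P_t-P_t^0\|$ tend to zero. Summing (3) gives

$$x_t=x_0-\varepsilon^2\sum_{k\le t}D_SF_k-\varepsilon\sum_{k\le t}u_k^0+R_t. \tag{13}$$

The remainder has four parts. Each tends to zero in probability, uniformly for $t\le T$.

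1. The momentum term $\varepsilon\beta v_t$ satisfies $\mathbb E\max_t\|\varepsilon v_t\|^4=O(\varepsilon^2)$.
2. The martingale $\varepsilon\sum_k(u_k-u_k^0-\mathbb E[u_k\mid\text{past}])$ has vanishing second moment, so Doob's inequality applies.
3. The errors in (12) sum to $O(\varepsilon)$, and $\varepsilon^2\sum_k\mathbb E\|(P_k-P_k^0)F_k\|\to0$.
4. For $\varepsilon^2\sum_k(P_k^0-D_S)F_k$, split time into runs of $m$ periods. Within a run, $F_k$ changes by $O(m\varepsilon)$ in $L^2$. The period sums of $P_k^0$ are stationary and ergodic with mean $SD_S$. So the run averages of $P^0_k-D_S$ tend to zero in $L^1$ as $m\to\infty$. An incomplete run is negligible by the moment bounds. Let $\varepsilon\to0$ and then $m\to\infty$.

The period sums of $u_k^0$ are stationary, ergodic, square-integrable martingale differences with covariance $SC_S$. By the invariance principle for such sequences [12], the noise term in (13) converges in law to $C_S^{1/2}\mathcal B$. By Grönwall's inequality, the solution of (13) depends continuously on its noise and remainder. The theorem follows. ∎

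## VI. Worked Examples

### A. Splitting of the Exponent

**Corollary 1.** *If $\sigma_{j+1}\ge\alpha\sigma_j$ for all $j<\tau$, then*

$$d_j^{\rm f}\approx\sigma_1^{-1/2},\qquad d_j^{\rm s}\approx\sqrt{\sigma_\tau\alpha^{-\tau}}\;\sigma_j^{-1}.$$

*If $\sigma_j=\rho^j$ with $0<\rho\le\alpha$, then, with $\gamma$ as in (2),*

$$d_j^{\rm f}\approx\sigma_j^{-(1-\gamma)/2},\qquad d_j^{\rm s}\approx\sigma_j^{-(1+\gamma)/2}.$$

*Proof.* In the first case $\sigma_i/\alpha^i$ is nondecreasing, so the maxima in Theorem 1 occur at $i=1$ and $i=\tau$. In the second case it is nonincreasing, both maxima occur at $i=j$, and $\alpha^j=\sigma_j^\gamma$. ∎

The two cases together prove (2).

### B. Speed at a Given Loss Level

Take $f(\theta)=\frac12\theta^\top\Sigma\theta$. The Hessian then equals the noise covariance, as it does at the optimum of a well-specified likelihood model.

Let $d_j$ and $c_j$ now be the entries of $D_S$ and $C_S$. In the limit of Theorem 3, the coordinates are independent Ornstein–Uhlenbeck processes. In the original units, the stationary loss is $\frac\eta4\sum_jc_j/d_j$, and the slowest coordinate relaxes in $1/(\eta\min_jd_j\sigma_j)$ steps.

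Choosing $\eta$ to obtain loss $\delta$ therefore gives relaxation time $\Gamma/(4\delta)$, where

$$\Gamma=\frac{\sum_jc_j/d_j}{\min_jd_j\sigma_j}.$$

This cost includes the randomness of the preconditioner. It is unchanged if the update is multiplied by a constant.

**Corollary 2.** *Let $\sigma_j=\rho^j$ with $0<\rho<1$, let $\kappa=\sigma_1/\sigma_\tau$, and let $\gamma$ be as in (2). The limiting cost satisfies:*

| Method | Cost $\Gamma$ | Case $\rho=\alpha$, with $\alpha$ fixed |
|---|---|---|
| MBAG-EMA, $T_{\rm sqrt}=1$ | $\gtrsim\kappa^{(1+\gamma)/2}$ | at least $\alpha^{-\tau}/\operatorname{poly}(\tau)$ |
| SGD preconditioned by $\Sigma^{-1/2}$ | $\approx\kappa^{1/2}$ | at least $\alpha^{-(\tau-1)/2}$ |
| MBAG-EMA, any fixed $T_{\rm sqrt}\ge2$ | $\approx\kappa^{(1-\gamma)/2}$ | at most $\operatorname{poly}(\tau)$ |

*Proof.* Inequality (4) passes to the averages $D_S$ and $C_S$ by Jensen's inequality. Hence $\Gamma\ge d_1\sigma_1/(d_\tau\sigma_\tau)$, and Corollary 1 gives the first row.

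In the second row $d_j=\sigma_j^{-1/2}$ and $c_j=1$, so $\Gamma=\sum_j\sqrt{\sigma_j/\sigma_\tau}$.

For the third row, (5) and (6) give $0\le d_j^{\rm f}\le\sqrt2\,d_j^{\rm s}$. Thus $d_j\approx d_j^{\rm s}$. Theorem 1 gives $\sigma_j(d_j^{\rm s})^2\gtrsim1$, while $c_j^{\rm f}\le1/h$. It follows that $c_j\approx\sigma_jd_j^2$, and so

$$\Gamma\approx\frac{\max_jd_j^{\rm s}\sigma_j}{\min_jd_j^{\rm s}\sigma_j}.$$

Corollary 1 completes the proof. ∎

This comparison tunes the step size for one group. Staleness also changes the scale of the update: for $\Sigma=I$, Theorem 1 gives $d_j^{\rm s}\approx\alpha^{-\tau/2}$. Groups of different sizes that share a learning rate can therefore receive exponentially different effective rates.

## VII. Conclusion

For Gaussian noise and exact, undamped roots, we determined the effective preconditioner of MBAG-EMA. With a long window that is at least comparable to the block size, it is within constant factors of $\Sigma^{-1/2}$. For larger blocks, fresh roots move toward the identity and stale roots toward $\Sigma^{-1}$. The refresh interval thus affects the geometry of the method as well as its running time.

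The speed comparison is a small-step limit at fixed block size, and we have not quantified how small the step must be. The stale effect comes from the small eigenvalues of the moving average. Persistent damping, finite precision and truncated Newton–Schulz iterations all change how these eigenvalues are treated, and our theorems do not cover them.
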